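# Sharp Condition-Free Rates for Minimizing Sums of Rational Functions with Rational Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of squares (SOS) relaxations of Guo, Wang, and Zheng for minimizing a sum of $N$ rational functions bound the terms from below by polynomial multipliers. Their convergence rate depends on $N$ and on the conditioning of the denominators. We determine the best rate free of both when the multipliers are rational functions with one common denominator. For ratios of degree at most $d$ in $n$ variables with denominators positive on a compact set, and multipliers of degree $2k$ subject to pointwise constraints, the worst-case error is $\Theta(\min\{1,nd/k\})$ relative to the sum of the oscillations of the terms. With polynomial multipliers it does not tend to zero. For sums of bounded complex generalized Rayleigh quotients in dimension $n\ge2$, the sharp rate $\Theta(n/(n+k))$ is attained by Hermitian SOS certificates of size linear in $N$.

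## 1. Introduction

We study lower bounds for the sum-of-ratios problem

$$\rho:=\min_{x\in\mathbf K}\ \sum_{i=1}^N f_i(x),\qquad f_i=\frac{p_i}{q_i},\tag{SRFO}$$

where $p_i,q_i$ are real polynomials in $x=(x_1,\dots,x_n)$. Except in Section 5, the data satisfy the following condition.

**Assumption 1.1.** (i) $\mathbf K\subset\mathbb R^n$ is nonempty and compact; (ii) every $q_i$ is positive on $\mathbf K$; (iii) all $p_i,q_i$ have degree at most $d$, where $d\ge1$.

Let $f_i^{\min}$ and $f_i^{\max}$ be the extreme values of $f_i$. We measure errors against

$$\Delta:=\sum_{i=1}^N\Delta_i,\qquad \Delta_i:=f_i^{\max}-f_i^{\min}.$$

There are two standard ways to reduce (SRFO) to a problem with one denominator. Multiplying the $q_i$ together is exact, but raises the degree to $Nd$. The moment hierarchy of Bugarin, Henrion, and Lasserre [3] avoids this product. Guo, Wang, and Zheng [9] showed that its dual replaces $f_2,\dots,f_N$ by polynomial minorants. Using Jackson's theorem, they bounded the relaxation order needed for accuracy $\varepsilon$ [9, Theorem 3.7]. Their bound is doubly exponential in $1/\varepsilon$, and it depends on $N$, on the Lipschitz constants of the $f_i$, and on the ratio of the largest to the smallest value of the denominators.

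The dependence on $\varepsilon$ is now much better understood. Polynomial rates are known for classes of generalized moment problems [7, 16], and optimal rates for Putinar's Positivstellensatz have been announced in [2]. These rates have constants that depend on the data. We ask what can be guaranteed *uniformly*, for any number of terms and arbitrarily ill-conditioned denominators, if the minorants may share a denominator of low degree.

In one variable, uniform rational approximation at rate $O(1/k)$ under scale-invariant hypotheses is classical [13, 14]. For a single Hermitian polynomial, denominators giving Hermitian SOS representations were studied in [4, 15, 18], with degree bounds in [6]. We know of no earlier bound for (SRFO) that is independent of both $N$ and the conditioning.

**Contributions.** We prove three results.

1. Under Assumption 1.1, the $f_i$ have rational minorants of degree at most $2k$, with a common denominator, whose total error on $\mathbf K$ is at most $\min\{1,nd/k\}\Delta$ (Theorem 3.2). For general data this statement concerns pointwise inequalities, not a complete SOS certificate.

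2. An explicit family on the unit cube shows that this bound is optimal within a factor of $18$, for all $n,d,k$ and every choice of common denominator. The same family shows that the hierarchies of [9] have worst-case error at least $\Delta/12$ at every order (Corollary 4.3).

3. For sums of bounded complex generalized Rayleigh quotients, the application in [9, Section 6], we obtain complete Hermitian SOS certificates. Their worst-case error at order $k$ lies between $\frac16$ and $10$ times $\frac{n-1}{n-1+k}\Delta$ (Theorem 5.1). For real quotients with positive definite denominators, we prove the weaker upper bound $7\sqrt{(n-1)/k}\,\Delta$ (Theorem 5.4).

Several ideas are borrowed. The determinant maximization in Section 3 is modeled on Kiefer and Wolfowitz [11] and Barthe [1], and its conclusion resembles polynomial partitioning for varieties [8]. Section 4 combines products of Newman's type [12] with a tropical limit. Section 5 follows Skoda's idea [17] of solving division problems by weighted $L^2$ estimates.

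Section 2 sets up the relaxations and our tools. Sections 3, 4, and 5 prove the three results in turn.

## 2. Notation and preliminaries

We write $[N]=\{1,\dots,N\}$. The space of real polynomials of degree at most $\ell$ is $\mathbb R[x]_\ell$, and $\mathbb N^n_\ell$ is its set of exponents. *Weights* are numbers $w_1,\dots,w_N\ge0$ with sum $1$.

### 2.1. Hermitian sums of squares and reproducing kernels

Fix $m\ge1$. Let $\mathcal F_k$ be the space of holomorphic forms of degree $k$ on $\mathbb C^{m+1}$, of dimension $D_k=\binom{m+k}{m}$. Let $\Sigma^{\rm H}_k$ be the closed cone of finite sums $\sum_j|s_j|^2$ with $s_j\in\mathcal F_k$. On real points, such a sum is an ordinary SOS polynomial.

A measure $\nu$ on $\mathbb C^{m+1}$ is *$k$-admissible* if $0<\int|s|^2\,d\nu<\infty$ for all nonzero $s\in\mathcal F_k$. Given an $L^2(\nu)$-orthonormal basis $(e_j)$ of $\mathcal F_k$, put

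$$\mathcal K_k[\nu]:=\sum_j|e_j|^2.$$

This function is positive away from the origin.

To $P=\sum_j\pm|s_j|^2$, with $s_j\in\mathcal F_k$, we associate the Hermitian form

$$\widehat P(s):=\sum_j\pm|\langle s,s_j\rangle_\nu|^2,\qquad s\in\mathcal F_k.$$

It is given by the Gram matrix of $P$ in the basis $(e_j)$. That matrix is unique because the functions $z^\alpha\bar z^\beta$ are linearly independent. Hence $P\mapsto\widehat P$ is well defined and linear, and

$$P\in\Sigma_k^{\rm H}\iff\widehat P\ge0,\qquad\quad \widehat{\mathcal K_k[\nu]}(s)=\int|s|^2\,d\nu.\tag{2.1}$$

**Lemma 2.1.** Let $\nu$ be $k$-admissible and let $k\ge d$. Let $q=\|g\|^2$ be positive $\nu$-almost everywhere, where $g$ is a vector with entries in $\mathcal F_d$. Set $W=\mathcal K_k[\nu]$, $W_q=\mathcal K_{k-d}[q\nu]$, and $R=W-qW_q$. For $s\in\mathcal F_k$:

(i) $\widehat{rW_q}(s)\le\int\frac rq|s|^2\,d\nu$ for every $r\in\Sigma_d^{\rm H}$.

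(ii) $\widehat R(s)=\min_F\int\|s\bar g/q-F\|^2\,q\,d\nu$, where $F$ ranges over vectors with entries in $\mathcal F_{k-d}$. In particular, $R\in\Sigma^{\rm H}_k$.

*Proof.* The measure $q\nu$ is $(k-d)$-admissible, since $q|u|^2=\|ug\|^2$. Let $(u_j)$ be an orthonormal basis of $\mathcal F_{k-d}$ in $L^2(q\nu)$. For $h\in\mathcal F_d$,

$$\langle s,hu_j\rangle_\nu=\langle s\bar h/q,u_j\rangle_{q\nu}.$$

So whenever $s\bar h/q\in L^2(q\nu)$, the number $\widehat{|h|^2W_q}(s)$ is the squared norm of its projection onto $\mathcal F_{k-d}$. Bessel's inequality gives (i). Summing over the entries $h$ of $g$ and applying the Pythagorean theorem gives (ii). ∎

Given $\nu$ and $q_1,\dots,q_N\in\Sigma_d^{\rm H}$, we will use the notation

$$W=\mathcal K_k[\nu],\qquad W_i=\mathcal K_{k-d}[q_i\nu],\qquad R_i=W-q_iW_i\in\Sigma^{\rm H}_k.\tag{2.2}$$

One may think of $R_i$ as the remainder when $W$ is divided by $q_i$.

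### 2.2. Polynomial and rational multipliers

Suppose that $\mathbf K$ is described by polynomial inequalities, with truncated quadratic module $Q_k$. The relaxation of order $k$ in [9] is

$$\rho_k:=\left\{\begin{aligned}\sup_{c,h_i}\ \ &c\\ \text{s.t.}\ \ &p_1+\Big(\sum_{i\ge2}h_i-c\Big)q_1\in Q_k,\\ &p_i-h_iq_i\in Q_k,\quad h_i\in\mathbb R[x]_{2k-\max\{\deg q_1,\deg q_i\}},\quad i\ge2.\end{aligned}\right.\tag{D$k$}$$

It is defined when $2k$ is at least the degree of all the data. Its sign symmetry adapted version has value $\rho_k^{\rm s}\le\rho_k$ [9, Theorem 4.7].

Allowing multipliers $h_i=H_i/W$ and imposing the constraints pointwise gives

$$\rho^{\rm r}_{\ell,\ell'}:=\left\{\begin{aligned}\sup_{c,W,H_i}\ \ &c\\ \text{s.t.}\ \ &\textstyle\sum_{i}H_i-cW\ge0\ \text{ on }\mathbf K,\\ &p_iW-q_iH_i\ge0\ \text{ on }\mathbf K,\quad H_i\in\mathbb R[x]_{\ell'},\quad i\in[N],\\ &W>0\ \text{ on }\mathbf K,\quad W\in\mathbb R[x]_\ell.\end{aligned}\right.\tag{RD}$$

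Clearly $\rho^{\rm r}_{\ell,\ell'}\le\rho$. Both standard reductions are special cases. The first takes $W=\prod_iq_i$. The second takes $W=q_1$, $H_1=p_1$, and $H_i=h_iq_1$ for $i\ge2$. Thus, whichever ratio is listed first,

$$\rho_k^{\rm s}\le\rho_k\le\rho^{\rm r}_{d,2k}.\tag{2.3}$$

## 3. Approximate common denominators and convergence rate analysis

We first construct a polynomial $W$ whose remainders are small on average, no matter how many denominators there are.

**Lemma 3.1.** Let $k\ge d\ge1$, and let $X\subset\mathbb C^{m+1}$ be a compact set carrying a finite $k$-admissible measure. Let $q_1,\dots,q_N\in\Sigma_d^{\rm H}$ be positive on $X$, let $w_i$ be weights, and let $\varepsilon>md/(k+1)$. Then there is a finite $k$-admissible measure $\nu$ on $X$ such that, in the notation (2.2),

$$\sum_iw_iR_i\le\varepsilon W\quad\text{on }X.$$

*Proof.* Let $\Lambda_j(\nu)=D_j^{-1}\log\det G_j(\nu)$, where $G_j(\nu)$ is the Gram matrix in $L^2(\nu)$ of the monomials of degree $j$. On the finite $k$-admissible measures on $X$, consider

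$$\Lambda(\nu):=\Lambda_k(\nu)-\sum_iw_i\Lambda_{k-d}(q_i\nu).$$

We claim that $\Lambda$ is bounded above. For $|\alpha|\le k$, let $\sigma_\alpha>0$ be the squared $L^2(\nu)$-distance from $z^\alpha$ to the span of the lexicographically smaller monomials of the same degree. Then $\det G_j(\nu)=\prod_{|\alpha|=j}\sigma_\alpha$.

Multiplication by $z_a$ preserves the lexicographic order. Hence $\sigma_{\alpha+\mathbf e_a}\le C\sigma_\alpha$, where $C=\max_X\|z\|^2$ and $\mathbf e_a$ is the $a$-th unit vector. For $|\beta|=j\ge1$, averaging these inequalities gives

$$\log\sigma_\beta\le\log C+\sum_{a:\,\beta_a>0}\frac{\beta_a}{j}\log\sigma_{\beta-\mathbf e_a}.$$

Now sum over $\beta$. Each $\alpha$ with $|\alpha|=j-1$ receives the total coefficient

$$\sum_{a=1}^{m+1}\frac{\alpha_a+1}{j}=\frac{j+m}{j}=\frac{D_j}{D_{j-1}}.$$

Therefore $\Lambda_j(\nu)\le\log C+\Lambda_{j-1}(\nu)$. We also have $\Lambda_{k-d}(q_i\nu)\ge\Lambda_{k-d}(\nu)+\log\min_Xq_i$, and the claim follows.

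Next, observe that

$$\frac{D_{k-d}}{D_k}=\prod_{a=1}^m\Big(1-\frac d{k+a}\Big)\ge1-\frac{md}{k+1}>1-\varepsilon.$$

We can thus choose $t,\eta>0$ so small that

$$\frac{D_{k-d}}t\Big(\frac{\log(1+t)}{D_k}-\eta\Big)\ge1-\varepsilon.\tag{3.1}$$

Take $\nu$ with $\Lambda(\nu)\ge\sup\Lambda-\eta$, and put $\chi_i=q_iW_i/W$. Fix $z\in X$ and add to $\nu$ the mass $t/W(z)$ at $z$. By the matrix determinant lemma, this multiplies $\det G_k(\nu)$ by $1+t$ and $\det G_{k-d}(q_i\nu)$ by $1+t\chi_i(z)$. As $\Lambda$ increases by at most $\eta$,

$$\frac{\log(1+t)}{D_k}-\eta\le\frac1{D_{k-d}}\sum_iw_i\log\big(1+t\chi_i(z)\big)\le\frac t{D_{k-d}}\sum_iw_i\chi_i(z).$$

By (3.1), $\sum_iw_i\chi_i(z)\ge1-\varepsilon$, which is the assertion. ∎

**Theorem 3.2.** Let Assumption 1.1 hold and let $k\ge1$. There exist $H_1,\dots,H_N\in\mathbb R[x]_{2k}$ and an SOS polynomial $W\in\mathbb R[x]_{2k}$, positive on $\mathbb R^n$, such that on $\mathbf K$

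$$\frac{H_i}W\le f_i\quad(i\in[N]),\qquad\quad\sum_{i=1}^N\Big(f_i-\frac{H_i}W\Big)\le\min\Big\{1,\frac{nd}k\Big\}\Delta.$$

Consequently, $\rho-\rho^{\rm r}_{2k,2k}\le\min\{1,nd/k\}\Delta$.

*Proof.* If $k\le nd$ or $\Delta=0$, take $W=1$ and $H_i=f_i^{\min}$.

Otherwise, let $\mathbf K'$ be a compact neighborhood of $\mathbf K$ on which every $q_i$ is positive, and put $X=\mathbf K'\times\{1\}\subset\mathbb C^{n+1}$. Lebesgue measure on $X$ is $k$-admissible. Let $\tilde q_i\in\mathcal F_d$ be the homogenization of $q_i$ to degree $d$. Apply Lemma 3.1 to the forms $|\tilde q_i|^2$, with $m=n$, $w_i=\Delta_i/\Delta$, and $\varepsilon=nd/k$.

Restricting to $\mathbb R^n\times\{1\}$ gives SOS polynomials $W,R_i\in\mathbb R[x]_{2k}$ and $W_i\in\mathbb R[x]_{2k-2d}$ such that $W>0$ and

$$W=q_i^2W_i+R_i,\qquad\quad\sum_i\Delta_iR_i\le\frac{nd}k\Delta W\ \text{ on }\mathbf K.$$

Set $H_i=f_i^{\min}W+(p_i-f_i^{\min}q_i)q_iW_i\in\mathbb R[x]_{2k}$. Then

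$$p_iW-q_iH_i=(p_i-f_i^{\min}q_i)R_i.\tag{3.2}$$

Dividing by $q_iW$ gives $0\le f_i-H_i/W\le\Delta_iR_i/W$ on $\mathbf K$. Summing over $i$ completes the proof. ∎

**Remark 3.3.** By (3.2), an SOS certificate for the individual bound $p_i-f_i^{\min}q_i\ge0$ yields one for the $i$-th constraint of (RD), at an extra degree of $2k$. Moreover, the constraints of (RD) are linear in $(W,H_1,\dots,H_N)$. Averaging therefore makes these polynomials invariant under the sign symmetries common to all the data, at no loss.

## 4. A matching lower bound

Fix integers $n,d,\ell,\ell'\ge1$, and put

$$\theta:=\min\Big\{1,\frac{nd}{n+\ell}\Big\}.$$

Choose an integer $J>12/\theta$. For $0<\delta<1$ and $j\in[J]$, define

$$\phi_j(t):=\prod_{\substack{r\in[dJ]\\ r\equiv j\ (\mathrm{mod}\ J)}}\frac{t-\delta^{r/(dJ)}}{t+\delta^{r/(dJ)}}.$$

This product has $d$ factors, and $|\phi_j|\le1$ on $[0,1]$. Our instance has $\mathbf K=[0,1]^n$ and the $N=2nJ$ terms

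$$\phi_j(x_a),\quad-\phi_j(x_a),\qquad a\in[n],\ j\in[J].\tag{4.1}$$

It satisfies Assumption 1.1, with $\rho=0$ and $0<\Delta\le2N$.

In logarithmic coordinates, the terms become step functions as $\delta\to0$. A bounded ratio $H/W$, however, becomes constant on each cell where one monomial of $W$ dominates. The next lemma shows that some cell is wide enough to contain many steps.

**Lemma 4.1.** Let $v_\alpha\in[0,\infty]$, for $\alpha\in\mathbb N^n_\ell$, be numbers that are not all infinite. Define the open convex cells

$$P_\alpha=\{\tau\in(0,1)^n: v_\alpha+\alpha\cdot\tau<v_\beta+\beta\cdot\tau\ \text{ for all }\beta\ne\alpha\}.$$

Then some nonempty cell has coordinate projections of lengths $\omega_1,\dots,\omega_n$ satisfying

$$\sum_{a=1}^n\min\{1,d\omega_a\}\ge\frac5{12}\theta n.$$

*Proof.* Almost every $\tau\in(0,1)^n$ lies in exactly one cell. Denote its exponent by $\alpha(\tau)$ and the lengths of its projections by $\omega_a(\tau)$.

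Fix $a$ and a line $L$ parallel to the $a$-th axis. Distinct cells $P_\alpha,P_\beta$ that meet $L$ have $\alpha_a\ne\beta_a$, since otherwise the difference of their affine functions would be constant on $L$. For $r\ge0$, let $\pi_r$ be the length of the part of $L$ on which $\alpha_a(\tau)=r$. This part lies in a single cell, so $\omega_a(\tau)\ge\pi_r$ there. For almost every such line through the cube, $\sum_r\pi_r=1$.

Put $\mu=\ell/n$ and $t_r=\theta\max\{0,1-r/(3\mu)\}$. Comparison with an integral gives

$$\sum_{r\ge0}t_r^2\le\theta^2(1+\mu)\le\theta d.$$

For $\pi\ge0$ and $t\in[0,1]$ we have $\pi\min\{1,d\pi\}\ge t\pi-t^2/(4d)$. Hence

$$\int_L\min\{1,d\omega_a\}\ \ge\ \sum_r\Big(t_r\pi_r-\frac{t_r^2}{4d}\Big)\ \ge\ \frac34\theta-\frac\theta{3\mu}\int_L\alpha_a.$$

Integrate over the lines and sum over $a$. Since $\sum_a\alpha_a(\tau)\le\ell=\mu n$, we obtain

$$\int_{(0,1)^n}\sum_a\min\{1,d\omega_a(\tau)\}\,d\tau\ge\Big(\frac34-\frac13\Big)\theta n.$$

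Some cell attains at least this average. ∎

**Theorem 4.2.** Let $c(\delta)$ be the value of (RD) for the instance (4.1), with the requirement $W>0$ weakened to $W\ge0$ on $\mathbf K$ and $W\ne0$. Then

$$\limsup_{\delta\to0}c(\delta)\le-\Big(\frac5{12}\theta-\frac1J\Big)N<-\frac{\theta N}3.$$

In particular, $\rho-\rho^{\rm r}_{\ell,\ell'}>\theta\Delta/6$ for all sufficiently small $\delta$.

*Proof.* We have $-N\le c(\delta)\le0$. Take a sequence $\delta\to0$ and feasible points $(c,W,H_i)$, with $c\ge-N-1$, such that $c$ tends to the upper limit $c^*$. The constraints give $H_i\le W$ and $H_i\ge cW-\sum_{i'\ne i}H_{i'}$. Thus

$$|H_i|\le2NW\quad\text{on }\mathbf K.\tag{4.2}$$

Write $W=\sum_\alpha b_\alpha x^\alpha$ and $H_i=\sum_\beta b_{i,\beta}x^\beta$, scaled so that $\max_\alpha|b_\alpha|=1$. Along a subsequence, the limits

$$v_\alpha=\lim\frac{\log|b_\alpha|}{\log\delta}\in[0,\infty]$$

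exist, and the smallest is $0$. Let $P=P_\alpha$ be the cell given by Lemma 4.1. Write $\delta^\tau=(\delta^{\tau_1},\dots,\delta^{\tau_n})$.

*The multipliers are asymptotically constant on $P$.* Fix $\tau\in P$. By the definition of $P$,

$$\frac{W(\delta^{\tau_1}y_1,\dots,\delta^{\tau_n}y_n)}{b_\alpha\delta^{\alpha\cdot\tau}}\longrightarrow y^\alpha\quad\text{uniformly for }y\in[0,1]^n.$$

By (4.2), the same rescaling of $H_i$ stays bounded on $[0,1]^n$. All norms on $\mathbb R[y]_{\ell'}$ are equivalent, so its coefficients stay bounded:

$$\frac{b_{i,\beta}}{b_\alpha}\,\delta^{(\beta-\alpha)\cdot\tau}=O(1)\quad\text{for all }\beta\text{ and each }\tau\in P.\tag{4.3}$$

For $\beta\ne\alpha$, apply (4.3) at $\tau-\eta(\beta-\alpha)$, which belongs to $P$ for small $\eta>0$. It follows that the left side of (4.3) at $\tau$ is $O(\delta^{\eta\|\beta-\alpha\|^2})$, and so tends to zero. Along a further subsequence, each $b_{i,\alpha}/b_\alpha$ converges to some $\lambda_i$. We conclude that

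$$\frac{H_i(\delta^\tau)}{W(\delta^\tau)}\longrightarrow\lambda_i\quad\text{for every }\tau\in P.$$

The first constraint of (RD) now gives $c^*\le\sum_i\lambda_i$.

*Each pair with a step in $P$ loses $2$.* Let $\lambda,\lambda'$ be the limits belonging to the pair $\pm\phi_j(x_a)$. The two terms sum to zero, so $\lambda+\lambda'\le0$. Away from the points $r/(dJ)$,

$$\phi_j(\delta^{\tau_a})\longrightarrow\prod_{r\equiv j}\operatorname{sign}\Big(\frac r{dJ}-\tau_a\Big).$$

Suppose the $a$-th projection of $P$ contains a point $r/(dJ)$ with $r\equiv j \pmod J$. Then this limit takes both values $\pm1$ on $P$, and therefore $\lambda\le-1$ and $\lambda'\le-1$.

The projection is an open interval of length $\omega_a$. It contains at least $dJ\omega_a-1$ consecutive points $r/(dJ)$, so at least $J\min\{1,d\omega_a\}-1$ residues $j$ occur. By Lemma 4.1,

$$c^*\le-2\sum_{a=1}^n\big(J\min\{1,d\omega_a\}-1\big)\le-\Big(\frac5{12}\theta-\frac1J\Big)N.$$

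The remaining assertions follow from $J>12/\theta$ and $\Delta\le2N$. ∎

**Corollary 4.3.** Let $n,d,k\ge1$.

(i) Over all instances that satisfy Assumption 1.1 and have $\Delta>0$, with any number of terms,

$$\frac1{18}\min\Big\{1,\frac{nd}k\Big\}\ \le\ \sup\frac{\rho-\rho^{\rm r}_{2k,2k}}\Delta\ \le\ \min\Big\{1,\frac{nd}k\Big\}.$$

(ii) For every order $k$ at which (D$k$) is defined, there is an instance on $[0,1]^n$ with $50n$ terms such that $\rho-\rho_k^{\rm s}\ge\rho-\rho_k>\Delta/12$ for every ordering of the terms.

*Proof.* For (i), combine Theorem 3.2 with Theorem 4.2 for $\ell=\ell'=2k$, in which case $\theta\ge\frac13\min\{1,nd/k\}$. For (ii), take $\ell=d$ and $\ell'=2k$. Then $\theta\ge1/2$, so $J=25$ is allowed, and (2.3) applies. ∎

**Remark 4.4.** The lower bound does not depend on the exact cancellation in (4.1). Changing every term by at most $\eta$ on $\mathbf K$ changes $\rho$ and the value of (RD) by at most $N\eta$, as one sees by replacing $H_i$ with $H_i-\eta W$. The same holds for $c(\delta)$. The strict inequalities therefore hold on an open set of instances, including instances with distinct denominators.

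## 5. An application to sums of generalized Rayleigh quotients

Let $n\ge2$ and $m=n-1$. Consider

$$\rho:=\inf_{z\in\mathbb C^n}\sum_{i=1}^N\frac{p_i(z)}{q_i(z)},\qquad p_i=z^{\rm H}A_iz,\quad q_i=z^{\rm H}B_iz,\tag{5.1}$$

where $A_i,B_i$ are Hermitian and $0\ne B_i\succeq0$. The infimum is over the points at which every $q_i$ is positive. Replacing $A_i$ by $-A_i$ gives the maximization problem in [9, Section 6].

We assume that each quotient is bounded where it is defined, and we write $f_i^{\min},f_i^{\max}$ for its infimum and supremum. Boundedness is automatic if $B_i\succ0$. The Hermitian SOS version of (RD) is

$$\rho^{\rm H}_k:=\left\{\begin{aligned}\sup_{c,W,H_i}\ \ &c\\ \text{s.t.}\ \ &\textstyle\sum_iH_i-cW\in\Sigma_k^{\rm H},\quad W\in\Sigma^{\rm H}_k\setminus\{0\},\\ &p_iW-q_iH_i\in\Sigma_{k+1}^{\rm H},\quad H_i\in\Sigma_k^{\rm H}-\Sigma_k^{\rm H},\quad i\in[N].\end{aligned}\right.\tag{HD$k$}$$

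Since $W$ is positive on a dense set, $\rho_k^{\rm H}\le\rho$.

We may normalize the monomial Gram matrix of $W$ to have trace $1$. For fixed $c$, (HD$k$) is then a semidefinite feasibility problem with $N+2$ blocks of size at most $\binom{n+k}{k+1}$. Feasibility is monotone in $c$, so bisection applies, and $W$ need not be known in advance.

**Theorem 5.1.** Let $n\ge2$ and $k\ge1$.

(i) Every instance of (5.1) with bounded quotients satisfies

$$\rho-\rho_k^{\rm H}\le\min\Big\{1,\frac{9(n-1)}k\Big\}\Delta\le\frac{10(n-1)}{n-1+k}\Delta.$$

(ii) There are real diagonal matrices $A_i$ and $B_i\succ0$ for which

$$\rho-\rho_k^{\rm H}>\frac{n-1}{6(n-1+k)}\Delta.$$

This bound persists if $W\ne0$ and the $H_i$ may be arbitrary real forms of degree $2k$ in $(\operatorname{Re}z,\operatorname{Im}z)$, with all positivity constraints imposed only pointwise. It also holds for the corresponding problem on $\mathbb R^n$.

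### 5.1. From pointwise bounds to SOS certificates

We need to strengthen the pointwise inequality of Lemma 3.1 to membership in $\Sigma_k^{\rm H}$.

For $\xi\in\mathbb C^m$, put $\partial_\xi=\sum_a\xi_a\,\partial/\partial\zeta_a$. The Levi form of a smooth real function $\psi$ on $\mathbb C^m$ is

$$\mathcal L_\psi(\xi)=\sum_{a,b}\frac{\partial^2\psi}{\partial\zeta_a\partial\bar\zeta_b}\,\xi_a\bar\xi_b.$$

For a nowhere vanishing holomorphic vector $g$, direct differentiation gives

$$\mathcal L_{\log\|g\|^2}(\xi)=\frac{\|(\partial_\xi g)^\perp\|^2}{\|g\|^2}\ge0,\qquad\quad\partial_\xi\frac g{\|g\|^2}=\frac{(\partial_\xi g)^\perp}{\|g\|^2},\tag{5.2}$$

where $\perp$ denotes the component orthogonal to $g$. Integrals over $\mathbb C^m$ are taken with respect to Lebesgue measure unless another measure is shown.

**Theorem 5.2** (Hörmander [10]; in this form, Demailly [5]). Let $\psi$ be smooth on $\mathbb C^m$, with $\mathcal L_\psi$ positive definite everywhere, and let $u$ be a smooth function. If the right side below is finite, there is an entire function $F$ such that

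$$\int|u-F|^2e^{-\psi}\le\int\sum_\xi|\partial_\xi\bar u|^2e^{-\psi}.$$

At each point, $\xi$ runs through an $\mathcal L_\psi$-orthonormal basis of $\mathbb C^m$.

**Proposition 5.3.** Let $q_1,\dots,q_N\in\Sigma_d^{\rm H}$ be positive on $\mathbb C^{m+1}\setminus\{0\}$, let $w_i$ be weights, and let $k\ge3d\ge3$. There is a $k$-admissible measure $\nu$ on $\mathbb C^{m+1}\setminus\{0\}$ such that, in the notation (2.2),

$$\frac{9md}kW-\sum_iw_iR_i\in\Sigma_k^{\rm H}.$$

*Proof.* *Step 1: the measure.* Let $k_0=\lfloor k/3\rfloor$, so that $k_0\ge d$ and $3md/k>md/(k_0+1)$. Apply Lemma 3.1 on the unit sphere in degree $k_0$. We obtain kernels $V\in\Sigma^{\rm H}_{k_0}$ and $V_i\in\Sigma^{\rm H}_{k_0-d}$ with $V-q_iV_i\in\Sigma^{\rm H}_{k_0}$. By homogeneity, the functions $\chi_i=q_iV_i/V\in(0,1]$ satisfy

$$\sum_iw_i(1-\chi_i)\le\frac{3md}k\quad\text{on }\mathbb C^{m+1}\setminus\{0\}.\tag{5.3}$$

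Work in the chart $z=(\zeta,1)$, which identifies $\mathcal F_j$ with the polynomials of degree at most $j$ on $\mathbb C^m$. Define

$$b=\frac{k+m+1-2k_0}d\ge\frac k{3d},\qquad\psi_0=\log V+b\sum_iw_i\log q_i,\qquad\psi_i=\psi_0+\log V_i.$$

Let $\nu$ have density $e^{-\psi_0}/V$. Then $e^{-\psi_i}$ is the density of $(q_i/\chi_i)\nu$.

An entire function is square integrable against $(1+\|\zeta\|^2)^{-(j+m+1)}$ exactly when it is a polynomial of degree at most $j$. The density of $\nu$ is comparable to this weight with $j=k$, and $e^{-\psi_i}$ is comparable to it with $j=k-d$. Thus $\nu$ is $k$-admissible, and the entire functions in $L^2(e^{-\psi_i})$ are precisely the elements of $\mathcal F_{k-d}$.

The Levi form of $\log V$ is positive definite. Indeed, $V=\|e\|^2$, where the entries of $e$ span $\mathcal F_{k_0}$. If $\partial_\xi e=\lambda e$ at a point, the same relation holds there for the functions $1,\zeta_1,\dots,\zeta_m$. This forces $\lambda=0$ and $\xi=0$. By (5.2),

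$$\mathcal L_{\psi_i}\succeq\mathcal L_{\psi_0}\succeq\mathcal L_{\log V}\succ0.\tag{5.4}$$

*Step 2: two pointwise estimates.* Put $T_i=\operatorname{tr}(\mathcal L_{\psi_0}^{-1}\mathcal L_{\log q_i})$. Since $\mathcal L_{\psi_0}\succeq b\sum_iw_i\mathcal L_{\log q_i}$,

$$\sum_iw_iT_i\le\frac mb\le\frac{3md}k.\tag{5.5}$$

Next, write $V=\|v\|^2$ with $v=(v',v'')$ holomorphic and $\|v'\|^2=q_iV_i$. The vector $y=(v',0)-\chi_iv$ is orthogonal to $v$, and $\|y\|^2=\chi_i(1-\chi_i)V$. Moreover, $\partial_\xi\chi_i=\langle\partial_\xi v,y\rangle/V$. The Cauchy–Schwarz inequality and (5.2) give

$$|\partial_\xi\chi_i|^2\le\chi_i(1-\chi_i)\,\mathcal L_{\log V}(\xi)\quad\text{for all }\xi.\tag{5.6}$$

*Step 3: approximate division.* Fix $s\in\mathcal F_k$ and an index $i$ with $w_i>0$. Write $q_i=\|g\|^2$, and put $u=\chi_is\bar g/q_i$. By (5.2),

$$\partial_\xi\bar u=\frac{\bar s}{q_i}\Big((\partial_\xi\chi_i)\,g+\chi_i(\partial_\xi g)^\perp\Big).$$

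The two summands are orthogonal, so

$$\frac{q_i}{\chi_i}\|\partial_\xi\bar u\|^2=|s|^2\Big(\frac{|\partial_\xi\chi_i|^2}{\chi_i}+\chi_i\mathcal L_{\log q_i}(\xi)\Big).$$

Sum this over an $\mathcal L_{\psi_i}$-orthonormal basis. The sum of the $|\partial_\xi\chi_i|^2$ is the squared norm of the linear functional $\xi\mapsto\partial_\xi\chi_i$. By (5.4) and (5.6), it is at most $\chi_i(1-\chi_i)$. The sum of the $\mathcal L_{\log q_i}(\xi)$ is at most $T_i$, again by (5.4).

Applying Theorem 5.2 with weight $\psi_i$ to each entry of $u$ gives an entire vector $F$ with

$$\int\frac{q_i}{\chi_i}\|u-F\|^2\,d\nu\le\int(1-\chi_i+T_i)|s|^2\,d\nu.$$

The right side is finite by (5.5). Also $(q_i/\chi_i)\|u\|^2=\chi_i|s|^2$ is $\nu$-integrable. Hence the entries of $F$ lie in $L^2(e^{-\psi_i})$, and so in $\mathcal F_{k-d}$.

Finally,

$$\frac{s\bar g}{q_i}-F=(1-\chi_i)\frac{s\bar g}{q_i}+\chi_i\,\frac{u-F}{\chi_i}.$$

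Lemma 2.1(ii) and the convexity of the squared norm yield

$$\widehat R_i(s)\le\int\Big((1-\chi_i)|s|^2+\frac{q_i}{\chi_i}\|u-F\|^2\Big)d\nu\le\int\big(2(1-\chi_i)+T_i\big)|s|^2\,d\nu.$$

By (5.3) and (5.5), $\sum_iw_i\widehat R_i(s)\le\frac{9md}k\int|s|^2\,d\nu$. The assertion now follows from (2.1). ∎

### 5.2. Proof of Theorem 5.1

(i) The second inequality is elementary. For the first, introduce

$$r_i^+=f_i^{\max}q_i-p_i,\qquad r_i^-=p_i-f_i^{\min}q_i.$$

These are nonnegative Hermitian quadratic forms, so they belong to $\Sigma_1^{\rm H}$. Their sum is $\Delta_iq_i$. If $k\le9m$ or $\Delta=0$, take $W=\|z\|^{2k}$, $H_i=f_i^{\min}W$, and $c=\sum_if_i^{\min}$.

Otherwise, put $\varepsilon=9m/k$, and suppose first that every $B_i$ is positive definite. Apply Proposition 5.3 with $d=1$ and $w_i=\Delta_i/\Delta$, and set

$$H_i:=f_i^{\min}W+r_i^-W_i=f_i^{\max}W-r_i^+W_i-\Delta_iR_i.\tag{5.7}$$

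Then $p_iW-q_iH_i=r_i^-R_i\in\Sigma_{k+1}^{\rm H}$. With $C=\sum_if_i^{\max}-\rho$, we also have

$$\sum_iH_i-(\rho-\varepsilon\Delta)W=\Big[CW-\sum_ir_i^+W_i\Big]+\Delta\Big[\varepsilon W-\sum_iw_iR_i\Big].$$

Since $\sum_ir_i^+/q_i\le C$, the first bracket lies in $\Sigma_k^{\rm H}$ by Lemma 2.1(i) and (2.1). The second lies there by Proposition 5.3. So $c=\rho-\varepsilon\Delta$ is feasible.

For singular $B_i$, replace $q_i$ by $q_i+\eta\|z\|^2$ and $p_i$ by $p_i+\eta f_i^{\max}\|z\|^2$, keeping all the constants fixed. This leaves $r_i^+$ unchanged and preserves both $r_i^-\in\Sigma_1^{\rm H}$ and $\sum_ir_i^+/q_i\le C$. The argument above gives a certificate with the same $c$ for each $\eta>0$.

Normalize $W$ by its trace. By (5.7), both $H_i-f_i^{\min}W$ and $f_i^{\max}W-H_i$ lie in $\Sigma_k^{\rm H}$, so the $H_i$ stay bounded. The cones are closed, and any limit point as $\eta\to0$ is therefore feasible for (HD$k$).

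(ii) Use Theorem 4.2 in $m$ variables, with $d=1$ and $\ell=\ell'=k$. Then $\theta=m/(m+k)$. Fix $\delta$ with $c(\delta)<-\theta N/3$, and take the $N=2mJ$ quotients

$$\pm\frac{|z_a|^2-\delta^{j/J}|z_n|^2}{|z_a|^2+\delta^{j/J}|z_n|^2+\eta\|z\|^2},\qquad a\in[m],\ j\in[J].$$

Here $\rho=0$ and $\Delta\le2N$.

Average any pointwise feasible $(W,H_i)$ over the coordinate phase rotations, or over the sign flips in the real case. The result is feasible with the same $c$, consists of forms of degree $k$ in $t_a=|z_a|^2$, and has $W\ne0$.

Now set $t_n=1$. As $\eta\to0$, the quotients converge uniformly on $[0,1]^m$ to the terms (4.1). By Remark 4.4, for small $\eta$ the supremum of the feasible values is less than $-\theta N/3\le-\theta\Delta/6$. ∎

### 5.3. Real quotients

For real symmetric data, consider (5.1) on $\mathbb R^n$, with $\rho$ and $\Delta_i$ computed over real points. Define $\rho_k^{\rm R}$ as in (HD$k$), using sums of squares of real forms in place of Hermitian ones.

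**Theorem 5.4.** If $n\ge2$, $k\ge1$, and every $B_i\succ0$, then

$$0\le\rho-\rho_k^{\rm R}\le7\sqrt{(n-1)/k}\;\Delta.$$

*Proof.* Put $\varepsilon=18m/k$. As before, we may assume $\varepsilon\le1$ and $\Delta>0$. Define $r_i^\pm$ and $C$ as in Section 5.2, and extend $q_i$ and $r_i^\pm$ to $\mathbb C^n$ as Hermitian forms. Set

$$\varphi_i=r_i^+/q_i,\qquad\gamma_i=|z^{\mathsf T}B_iz|^2\in\Sigma^{\rm H}_2,\qquad\vartheta_i=1-\gamma_i/q_i^2.$$

Let $M_i(z)$ be the mean of $\varphi_i(\operatorname{Re}(e^{\mathbf i\omega}z))$ over $\omega\in[0,2\pi]$. Then $\sum_iM_i\le C$.

The functions $\varphi_i,\vartheta_i,M_i$ are invariant under complex scaling of $z$. To compare them for a fixed $i$, we may thus assume that $z=u+\mathbf itv$, where $u,v$ are real and $B_i$-orthonormal and $0\le t\le1$. Then

$$\varphi_i(z)=\frac{\varphi_i(u)+t^2\varphi_i(v)}{1+t^2},\qquad M_i(z)=\frac{\varphi_i(u)+t\varphi_i(v)}{1+t},\qquad\sqrt{\vartheta_i(z)}=\frac{2t}{1+t^2}.$$

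The middle formula holds because the cross term is odd in $\omega$, while $\cos^2\omega/(\cos^2\omega+t^2\sin^2\omega)$ has mean $1/(1+t)$. Since $|\varphi_i(u)-\varphi_i(v)|\le\Delta_i$, for every $\lambda>0$ we get

$$\varphi_i-M_i\le\Delta_i\frac{t(1-t)}{(1+t)(1+t^2)}\le\frac{\Delta_i}2\sqrt{\vartheta_i}\le\Delta_i\Big(\lambda\vartheta_i+\frac1{16\lambda}\Big).$$

Summing over $i$ shows that, on $\mathbb C^n\setminus\{0\}$,

$$\sum_i\frac{r_i^+q_i+\lambda\Delta_i\gamma_i}{q_i^2}\le C':=C+\Big(\lambda+\frac1{16\lambda}\Big)\Delta.\tag{5.8}$$

Apply Proposition 5.3 to the forms $q_i^2$, with $d=2$ and $w_i=\Delta_i/\Delta$, so that $W=q_i^2W_i+R_i$. Put $H_i=f_i^{\min}W+r_i^-q_iW_i$. Then $p_iW-q_iH_i=r_i^-R_i$ is SOS on $\mathbb R^n$.

At real points, $\gamma_iW_i=W-R_i$. Hence, for $c=\rho-\big(\frac1{16\lambda}+(1+\lambda)\varepsilon\big)\Delta$, we have on $\mathbb R^n$

$$\sum_iH_i-cW=\Big[C'W-\sum_i(r_i^+q_i+\lambda\Delta_i\gamma_i)W_i\Big]+(1+\lambda)\Delta\Big[\varepsilon W-\sum_iw_iR_i\Big].$$

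The first bracket is SOS by (5.8) and Lemma 2.1(i), and the second by Proposition 5.3. Choosing $\lambda=1/(4\sqrt\varepsilon)$ gives

$$\rho-c=\Big(\varepsilon+\frac{\sqrt\varepsilon}2\Big)\Delta\le\frac32\sqrt\varepsilon\,\Delta\le7\sqrt{m/k}\,\Delta.\qquad∎$$

**Remark 5.5.** For real quotients, we have not closed the gap between Theorem 5.1(ii) and Theorem 5.4. Also, our upper bounds control degrees only, so the certificates themselves may be numerically ill-conditioned.
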